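# When Can Ex-Post Bias Be Removed? A Feasible Decision Theorem and Conditional Inference for Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the ex-post bias of a randomized experiment be removed using the data from that experiment alone? Fu and Green (2026) show that subtracting this bias is the best correction to the difference in means. The bias, however, depends on unobserved potential outcomes, and their limit theorem for a feasible estimator is unconditional. We answer the question for every information set under complete randomization. Let $\kappa$ be the share of assignment variance that the information explains. With $N$ units and bounded outcomes, ex-post bias can be estimated with mean-squared error $O\{\kappa\log(e/\kappa)/N\}$, without an outcome model or any condition on covariates. This rate cannot be improved in general, and the oracle's conditional risk is uniformly attainable if and only if $\kappa\to0$. We also make Fu and Green's limit theorem conditional. Under their assumptions, for any information with entropy $o(N)$, one linear modification of the fitted score gives a conditionally normal estimator and conditionally valid intervals, with no increase in asymptotic variance. The entropy threshold is sharp. Both results cover balance tables for $o(N)$ arbitrary covariates, reported to a fixed precision in standard-error units.

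## 1 Introduction

A researcher has finished an experiment and is looking at its balance table. Among the assignments that would have produced this table, the difference in means is generally biased. Can she remove that bias? Can she report an interval whose coverage holds given the table in front of her?

Fu and Green (2026) give two results that bear on these questions. Their decision theorem (their Proposition 1) identifies the best correction based on the available information. It is the conditional mean of the estimation error, which they call *ex-post bias*. Their Theorem 1 shows that a cross-fitted estimator is asymptotically normal with conservative intervals. The first result is conditional but requires an oracle. The second is feasible but averages over all assignments. Neither says whether a feasible estimator can do what the conditional oracle does.

This paper strengthens both results. The information may be any function of the assignment and the covariates.

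First, we prove a feasible decision theorem. The difficulty of estimating ex-post bias is governed by one number, $\kappa$, which does not involve outcomes. We give a finite-sample upper bound and lower bounds that apply to all estimators. Together they show that the oracle can be matched exactly when $\kappa\to0$. For the information set that Fu and Green emphasize, this means that the number of distinct covariate profiles is $o(N)$.

Second, we ask when the oracle can be matched at a particular realization, however unlikely. It can be matched at every realization of probability $\exp\{-o(\sqrt N)\}$, and the order $\sqrt N$ is sharp.

Third, we prove a conditional limit theorem. If the information has entropy $o(N)$, a modified cross-fitted estimator is asymptotically normal given that information. Its variance is no larger than that of the original estimator, even after an oracle has removed the ex-post bias of the latter's leading term.

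Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 treats estimation and Section 5 treats inference. Sections 6 and 7 discuss the results. All proofs are in the Supplementary Information.

## 2 Earlier Work on Conditioning after Randomization

**Conditional Bias and Regression.** Miratrix, Sekhon and Yu (2013) study post-stratification given the stratum counts. Johansson and Nordin (2022) study regression adjustment given covariate mean differences, and Zhao and Ding (2024) study coverage given the result of a balance test. In survey sampling, Tillé (1998) weights by conditional inclusion probabilities, which removes conditional bias when all of them are positive. We use the same probabilities but allow them to vanish.

**Conditional Tests.** Randomization tests can be restricted to assignments with similar balance (Hennessy et al., 2016; Branson and Miratrix, 2019). A recent preprint, arXiv:2612.34077, does this with high-dimensional covariates. The exactness of such tests concerns sharp null hypotheses. Our target is the average effect under arbitrary heterogeneity.

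**Many Covariates.** Lei and Ding (2021) and Lu, Yang and Wang (2025) extend the regression adjustment of Lin (2013) to a growing number $K$ of covariates. Their guarantees are unconditional. We borrow from this literature the device of removing diagonal terms to avoid own-observation bias. Wang and Li (2022) condition on a Mahalanobis acceptance event with growing $K$, using a joint normal approximation. The third-moment quantity in their error bound is at least of order $K^{7/4}/\sqrt N$, so it vanishes only if $K=o(N^{2/7})$. We need no approximation to the distribution of the conditioning statistic.

**Worst-Case Estimation.** Chen, Valiant and Valiant (2020) estimate sample-dependent targets in a fixed population by maximizing an expected Schur complement over covariance matrices. The estimator in Section 4 is a variant of their Algorithm 1. They compare its risk with that of the best linear rule. Our contribution is an explicit sharp bound on the risk. Operator-norm bounds for random Schur complements (for example, Musco and Musco, 2017) carry a logarithm of the dimension and would miss the threshold $\kappa\to0$. We prove a diagonal bound instead, adapting the barrier updates of Batson, Spielman and Srivastava (2012) and Cohen, Musco and Pachocki (2016).

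**Summary.** To our knowledge, earlier work neither characterizes the information sets for which the ex-post oracle is attainable nor gives conditional inference for arbitrary information of entropy $o(N)$.

## 3 The Decision Problem for a General Information Set

There are $N$ units with fixed covariates $X_i$ and fixed potential outcomes $Y_i(1),Y_i(0)$. The assignment $Z\in\{0,1\}^N$ is uniform over vectors with $N_1$ ones, where $0<N_1<N$. Put $N_0=N-N_1$, $p=N_1/N$, $q=1-p$ and $\xi=Z-p\mathbf 1$. We observe $Y_i=Y_i(Z_i)$. The target $\tau$ is the average of $\tau_i=Y_i(1)-Y_i(0)$.

For $x\in\mathbb R^N$, let $\|x\|$ be its Euclidean norm and $S_x^2$ its variance with divisor $N-1$. Its treatment–control difference is $\Delta(x)=\xi^{\mathsf T}x/(Npq)$. For fixed $x$, this has mean zero and variance $S_x^2/(Npq)$. The difference in means satisfies
$$
\widehat\tau_{\rm DM}-\tau=\Delta(M),\qquad M=qY(1)+pY(0).
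$$

An *information set* $\mathcal I$ is the $\sigma$-algebra generated by a known function of $(Z,X)$. It partitions the assignments into *cells*. Write $w=\mathbb E[\xi\mid\mathcal I]$. The ex-post bias and the oracle estimator are
$$
B=\mathbb E[\Delta(M)\mid\mathcal I]=\frac{w^{\mathsf T}Y(1)}{N_1}+\frac{w^{\mathsf T}Y(0)}{N_0},
\qquad \widehat\tau_{\rm or}=\widehat\tau_{\rm DM}-B. \tag{1}
$$
The decision theorem says that $B$ minimizes both conditional and unconditional mean-squared error (MSE) among $\mathcal I$-measurable corrections. Fu and Green state it for $\mathcal F_X$, the information in the two arms' empirical covariate distributions. Their proof applies to every $\mathcal I$.

**Definition 1 (Size of an information set).** The *revealed share* is
$$
\kappa=\frac{\mathbb E\|w\|^2}{Npq}=\frac1N\sum_{i=1}^N\frac{\operatorname{Var}(\mathbb E[Z_i\mid\mathcal I])}{\operatorname{Var}(Z_i)}\in[0,1].
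$$
The *surprisal* $k$ is minus the natural logarithm of the probability of the realized cell. The *entropy* is $H=\mathbb Ek$.

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Proposition 1 (Size of common information sets).**

1. For every information set, $\kappa\le C(1+H)/(Npq)$.
2. If the $X_i$ take $J$ distinct values, then $\mathcal F_X$ has $\kappa=(J-1)/(N-1)$ and $H\le J\log(1+N/J)$.
3. Suppose a balance table reports $K$ covariate mean differences, each divided by its randomization standard deviation and rounded to the nearest multiple of $\epsilon$. Then $H\le K\{1+\log(3+2/\epsilon)\}$.

## 4 Feasible Estimation of Ex-Post Bias

### 4.1 A Feasible Decision Theorem

The weights $w$ in (1) are known. The difficulty is that they may depend in any way on which outcomes are missing. We therefore choose the imputation rule with those weights in view.

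For a positive definite matrix $\Lambda$ and a set $S$ of units, write
$$
\Lambda^{|S}=\Lambda-\Lambda_{\cdot S}\Lambda_{SS}^{-1}\Lambda_{S\cdot}.
$$
Fix $s\ge1$ and let $\mathcal K_s=\{\Gamma\succeq0:N^{-1}\sum_i\Gamma_{ii}^s\le1\}$. For each arm $z$, with $S=\{i:Z_i=z\}$, define
$$
\Gamma_z\in\operatorname*{arg\,max}_{\Gamma\in\mathcal K_s}\mathbb E\big[w^{\mathsf T}(\Gamma+I)^{|S}w\big],
\qquad
\widehat Y(z)=(\Gamma_z+I)_{\cdot S}(\Gamma_z+I)_{SS}^{-1}Y_S. \tag{2}
$$
The maximization is concave and uses no outcomes. The vector $\widehat Y(z)$ keeps the observed outcomes and fills in the others by kernel ridge regression. Set
$$
\widehat B_s=\frac{w^{\mathsf T}\widehat Y(1)}{N_1}+\frac{w^{\mathsf T}\widehat Y(0)}{N_0},
\qquad \widehat\tau_s=\widehat\tau_{\rm DM}-\widehat B_s .
$$
Let $\nu_s=\max_z\{N^{-1}\sum_i|Y_i(z)|^{2s}\}^{1/(2s)}$. Let $\mathcal Y$ be the set of populations in which all $|Y_i(z)|\le1$. If $\kappa=0$, then $\widehat B_s=B=0$, so assume $\kappa>0$.

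**Theorem 1 (Feasible decision theorem).** For every information set, every population and every $s\ge1$,
$$
\rho:=N\,\mathbb E(\widehat B_s-B)^2\le\frac{10\,s\,\kappa^{1-1/s}\,\nu_s^2}{(pq)^3}. \tag{3}
$$
On $\mathcal Y$, the choice $s=\log(e/\kappa)$ gives
$$
\rho\le\frac{28\,\kappa\log(e/\kappa)}{(pq)^3}. \tag{4}
$$
In all cases,
$$
N\,\mathbb E\big|\operatorname{MSE}(\widehat\tau_s\mid\mathcal I)-\operatorname{MSE}(\widehat\tau_{\rm or}\mid\mathcal I)\big|
\le\rho+2\sqrt{\rho\,S_M^2/(pq)}. \tag{5}
$$

The absolute value in (5) is inside the expectation. The estimator therefore tracks the oracle's conditional risk, and gains in some cells cannot hide losses in others.

### 4.2 Limits of Ex-Post Correction

The following bounds apply to all estimators, including nonlinear and biased ones.

**Theorem 2 (Lower bounds).** Let $\widehat B$ and $\widehat t$ be arbitrary estimators of $B$ and $\tau$.

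1. For every information set,
$$
\sup_{\mathcal Y}N\,\mathbb E(\widehat B-B)^2\ge pq\kappa,
\qquad
\sup_{\mathcal Y}N\{\operatorname{MSE}(\widehat t)-\operatorname{MSE}(\widehat\tau_{\rm or})\}\ge\frac q{6p}\Big(\kappa-\frac2{N_1}\Big).
$$
2. For every divisor $b\le N_0/2$ of $N$, there is an information set with $0<\kappa\le q^{b-1}$ for which
$$
\sup_{\mathcal Y}N\,\mathbb E(\widehat B-B)^2\ge\frac{q\,\kappa\log(e/\kappa)}{\log\{2e/(pq)\}}.
$$
3. For every $1\le m<N$, there is an information set with $\kappa=m/(N-1)$ for which
$$
\sup_{\nu_s\le1}N\,\mathbb E(\widehat B-B)^2\ge\frac q2\,\kappa^{1-1/s}.
$$

For a fixed treatment fraction, part 1 shows that (4) is within a factor of order $\log(e/\kappa)$ of optimal for each information set. Part 2 shows that this factor cannot be dropped in general. Part 3 shows that the exponent in (3) is sharp.

**Corollary 1 (When the oracle is attainable).** Consider any sequence of information sets, with $N\to\infty$ and $p$ bounded away from $0$ and $1$. The following are equivalent.

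1. $\kappa\to0$.
2. Some $\widehat B$ has $\sup_{\mathcal Y}N\,\mathbb E(\widehat B-B)^2\to0$.
3. Some $\widehat t$ has $\sup_{\mathcal Y}N\,\mathbb E|\operatorname{MSE}(\widehat t\mid\mathcal I)-\operatorname{MSE}(\widehat\tau_{\rm or}\mid\mathcal I)|\to0$.
4. Some $\widehat t$ has $\limsup_N\sup_{\mathcal Y}N\{\operatorname{MSE}(\widehat t)-\operatorname{MSE}(\widehat\tau_{\rm or})\}\le0$.

In particular, the oracle for $\mathcal F_X$ is attainable if and only if $J=o(N)$.

### 4.3 Correction at a Given Realization

The decision theorem holds in every cell, whereas (5) averages over cells. A feasible guarantee for a single cell depends on how unlikely that cell is.

**Proposition 2 (Cell-by-cell guarantee).** For every information set there is an estimator $\widehat B$ such that, on $\mathcal Y$ and in every cell,
$$
\mathbb E[(\widehat B-B)^2\mid\mathcal I]\le\frac{C(1+k)\{k+\log(eN)\}}{(pq)^3N^2}.
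$$
Conversely, let $1\le m\le N_0/2$ and suppose that $\{Z_1=\dots=Z_m=0\}$ is a cell. Its surprisal lies between $m\log(1/q)$ and $m\log(2/q)$. For every estimator of $\tau$, some population in $\mathcal Y$ gives conditional MSE at least $m^2/N^2$ in this cell, while the oracle's is zero.

Thus the oracle's conditional root MSE can be matched to $o(N^{-1/2})$ wherever $k=o(\sqrt N)$. No such guarantee is possible in general when $k$ is of order $\sqrt N$.

## 5 Ex-Post Inference

Removing conditional bias does not by itself justify a normal interval, because the information may also change the spread and shape of the error distribution. We now address all three together.

Partition the units into folds $F_1,\dots,F_V$. For $i\in F_v$, let the score $\widehat g_i$ be computed from the covariates, an independent random seed, and the assignments and outcomes outside $F_v$. Fu and Green's joint estimator is $\widehat\tau_{\rm dir}=\widehat\tau_{\rm DM}-\Delta(\widehat g)$. Its squared standard error is $\widehat{\rm se}^2=\widehat s_1^2/N_1+\widehat s_0^2/N_0$, where $\widehat s_z^2$ is the sample variance of $Y_i-\widehat g_i$ in arm $z$.

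For a nonrandom reference score $g^*$, let $u(z)$ be $Y(z)-g^*$ minus its population mean. Put $r=qu(1)+pu(0)$ and $\sigma_N^2=S_r^2/(pq)$.

**Assumption 1 (Conditions of Fu and Green's Theorem 1).**

1. The number $V\ge2$ is fixed, and $p$ and each $|F_v|/N$ converge to limits in $(0,1)$.
2. $\|\widehat g-g^*\|^2=o_P(N)$.
3. $\sum_iu_i(z)^4=O(N)$ for both arms, $\sigma_N^2$ has a finite positive limit, and $S_\tau^2$ has a finite limit.

We treat the folds as fixed. Random folds are handled by conditioning on them as well, since every subsequence has a further subsequence along which condition 2 holds given the folds almost surely.

Under Assumption 1, Fu and Green show that $\widehat\tau_{\rm dir}-\tau=\Delta(r)+o_P(N^{-1/2})$ and $N\widehat{\rm se}^2=\sigma_N^2+S_\tau^2+o_P(1)$. This gives unconditional coverage. Conditional coverage can fail even when the score uses the covariate being conditioned on.

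**Example 1 (Adjustment without conditional coverage).** Let $(a_i,a_i')$ take each value in $\{0,1\}^2$ equally often. Put $X_i=a_i+a_i'/(N+1)$ and $Y_i(1)=Y_i(0)=a_i'$. Let $\mathcal I$ be generated by $\Delta(X)$, so that $H\le2\log(N+1)$. The fractional part of $\sum_iZ_iX_i$ determines $\sum_iZ_ia_i'$, and hence the error of the difference in means. The best linear score in $X$ has slope $O(1/N)$, so adjusting for it has no first-order effect. The conditional coverage of the resulting $1-\alpha$ interval therefore tends to zero on a set of cells whose probability tends to $\alpha$.

The repair uses a symmetric matrix $L$, constructed in Section B.1 from the information set and the folds alone. It acts as a regularized projection onto the directions in which $\mathcal I$ is informative about $Z$. Let $L^\circ$ be $L$ with its diagonal set to zero.

Let $\omega_i=q/p$ for treated units and $\omega_i=p/q$ for controls, which are Fu and Green's complementary weights. Let $\psi_i$ be $\omega_i$ times the deviation of $Y_i-\widehat g_i$ from its mean in unit $i$'s arm. Define
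$$
\widetilde g=\widehat g+L^\circ\psi,\qquad \widetilde\tau=\widehat\tau_{\rm DM}-\Delta(\widetilde g).
$$
Compute $\widetilde{\rm se}$ in the same way as $\widehat{\rm se}$, with $\widetilde g$ in place of $\widehat g$. Finally, put $\widetilde\sigma_N^2=S^2_{(I-L)r}/(pq)$.

**Theorem 3 (Conditional normality, efficiency and coverage).** Suppose that Assumption 1 holds and $H=o(N)$.

1. For every bounded Lipschitz function $\varphi$,
$$
\mathbb E\big[\varphi\{\sqrt N(\widetilde\tau-\tau)\}\mid\mathcal I\big]-\int\varphi(\widetilde\sigma_Nx)\,d\Phi(x)\xrightarrow{P}0,
$$
where $\Phi$ is the standard normal distribution function.
2. $\widetilde\sigma_N^2\le\sigma_N^2$, and $\widetilde\sigma_N^2\le N\operatorname{Var}\{\Delta(r)\mid\mathcal I\}+o_P(1)$.
3. $N\widetilde{\rm se}^2=\widetilde\sigma_N^2+S_\tau^2+o_P(1)$. If $\widetilde\sigma_N^2+S_\tau^2$ is bounded away from zero, then
$$
\mathbb P\big(|\widetilde\tau-\tau|\le z_{1-\alpha/2}\,\widetilde{\rm se}\ \big|\ \mathcal I\big)\ge1-\alpha-o_P(1).
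$$
With $\widehat{\rm se}$ in place of $\widetilde{\rm se}$, this holds without the extra condition.

The variance $\operatorname{Var}\{\Delta(r)\mid\mathcal I\}$ is the conditional MSE obtained by using the reference score and then letting an oracle remove the remaining ex-post bias. When $\widehat g=g^*=0$, it is the optimal value in the decision theorem. Averaging over cells recovers unconditional normality and coverage.

The entropy condition cannot be replaced by $H\le cN$ for any $c>0$.

**Proposition 3 (The entropy threshold is sharp).** Fix $c\in(0,1)$, and let $\mathcal I$ reveal the assignments of the first $\lfloor cN\rfloor$ units, so that $H\le cN$. No estimator satisfies part 1 of Theorem 3, with some bounded sequence $\widetilde\sigma_N$, along every sequence of populations in $\mathcal Y$ that obeys Assumption 1.

## 6 Discussion

### 6.1 Balance Tables

By Proposition 1, Theorems 1 and 3 apply to a balance table whenever $K\log(3+2/\epsilon)=o(N)$. At fixed precision this allows $K=o(N)$. The covariates may be collinear, heavy-tailed or of high leverage. The results also apply to the outcomes of any $o(N)$ balance tests, since each test contributes at most $\log2$ to the entropy.

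Some limit on precision is necessary. The exact imbalance of one continuous covariate generically identifies the assignment (Pashley, Basse and Miratrix, 2021). In that case $\kappa=1$, and Corollary 1 shows that the oracle is out of reach.

### 6.2 Limitations

The function that defines the information set must be fixed in advance. The coverage in Theorem 3 holds outside a set of cells of vanishing probability, and our estimators need not be exactly unbiased. The rate for estimating $B$ is sharp, but we do not claim that the rate in (5) is.

The matrices $\Gamma_z$ and $L$ are determined by the known randomization distribution. We do not give an efficient algorithm for computing them for general information sets, and we report no simulations.

## 7 Conclusion

Ex-post bias can be removed to first order, uniformly over bounded outcomes, exactly when the conditioning information explains a vanishing share of the assignment variance. If that information has entropy $o(N)$, normal inference can also be made conditional on it at no first-order cost in precision. Efficient computation and extensions beyond complete randomization remain open.

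## References

Adamczak, R., Chafaï, D. and Wolff, P. (2016). Circular law for random matrices with exchangeable entries. *Random Structures & Algorithms* 48.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41.

Branson, Z. and Miratrix, L. W. (2019). Randomization tests that condition on non-categorical covariate balance. *Journal of Causal Inference* 7.

Chen, J. Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. *NeurIPS*. arXiv:1911.03605.

Cohen, M. B., Musco, C. and Pachocki, J. (2016). Online row sampling. *APPROX/RANDOM*.

Fu, J. and Green, D. P. (2026). Covariate adjustment for randomized experiments: A unified framework for decision and practice. arXiv:2609.09039.

Hennessy, J., Dasgupta, T., Miratrix, L., Pattanayak, C. and Sarkar, P. (2016). A conditional randomization test to account for covariate imbalance in randomized experiments. *Journal of Causal Inference* 4.

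Impagliazzo, R., Moore, C. and Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics* 28.

Johansson, P. and Nordin, M. (2022). Inference in experiments conditional on observed imbalances in covariates. *The American Statistician* 76.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association* 112.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Annals of Applied Statistics* 7.

Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Annals of Statistics* 53.

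Miratrix, L. W., Sekhon, J. S. and Yu, B. (2013). Adjusting treatment effect estimates by post-stratification in randomized experiments. *Journal of the Royal Statistical Society B* 75.

Musco, C. and Musco, C. (2017). Recursive sampling for the Nyström method. *NeurIPS*.

Pashley, N. E., Basse, G. W. and Miratrix, L. W. (2021). Conditional as-if analyses in randomized experiments. *Journal of Causal Inference* 9.

*Randomization tests that condition on high-dimensional covariate balance* (2026). arXiv:2612.34077.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Tillé, Y. (1998). Estimation in surveys using conditional inclusion probabilities: Simple random sampling. *International Statistical Review* 66.

Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Annals of Statistics* 50.

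Zhao, A. and Ding, P. (2024). A randomization-based theory for preliminary testing of covariate balance in controlled trials. arXiv:2307.08203.

# Supplementary Information

## A Proofs for Sections 3 and 4

### A.1 Proof of Proposition 1

We use the following case of Theorem 3.1 of Adamczak, Chafaï and Wolff (2016). There is an absolute constant $c_0>0$ such that, under complete randomization, every convex $\ell$-Lipschitz function $F:[0,1]^N\to\mathbb R$ satisfies
$$
\mathbb P\{|F(Z)-\mathbb EF(Z)|\ge t\}\le2\exp(-c_0t^2/\ell^2),\qquad t>0.
$$

Part (a) of the next lemma is a standard change-of-measure bound (compare Russo and Zou, 2016). Part (b) is a nonlinear analogue of Chang's inequality (see Impagliazzo, Moore and Russell, 2014).

**Lemma 1 (Effect of conditioning).** Let $A$ be a cell with probability $e^{-k}$.

(a) For $F$ as above, $|\mathbb E[F(Z)\mid A]-\mathbb EF(Z)|\le C\ell\sqrt{1+k}$.

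(b) If $v_1,\dots,v_m$ are orthonormal and $\varphi_1,\dots,\varphi_m$ are convex and 1-Lipschitz, then
$$
\sum_j\big\{\mathbb E[\varphi_j(v_j^{\mathsf T}\xi)\mid A]-\mathbb E\varphi_j(v_j^{\mathsf T}\xi)\big\}^2\le C(1+k).
$$
In particular, $\|w\|^2\le C(1+k)$ on $A$.

*Proof.* Let $T=c_0\{F(Z)-\mathbb EF(Z)\}^2/(2\ell^2)$. Integrating the tail bound gives $\mathbb Ee^T\le3$, so $\mathbb E[e^T\mid A]\le3e^k$. Jensen's inequality gives (a).

Let $b_j$ be the expression in braces in (b), with positive and negative parts $b_j^\pm$. The function $z\mapsto\sum_jb_j^+\varphi_j\{v_j^{\mathsf T}(z-p\mathbf 1)\}$ is convex. By the Cauchy–Schwarz and Bessel inequalities, it is $\|b^+\|$-Lipschitz. Conditioning on $A$ changes its mean by $\|b^+\|^2$, so (a) gives $\|b^+\|\le C\sqrt{1+k}$. The same argument bounds $\|b^-\|$. For the last claim, take the coordinate vectors and $\varphi_j(x)=x$. ∎

*Proof of Proposition 1.* Part 1 follows by averaging the bound on $\|w\|^2$.

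For part 2, let profile $j$ contain $n_j$ units, of which $T_j$ are treated. These counts generate $\mathcal F_X$, and $w_i=T_j/n_j-p$ within profile $j$. The hypergeometric variance formula gives
$$
\mathbb E\|w\|^2=pq\sum_j\frac{N-n_j}{N-1}=Npq\,\frac{J-1}{N-1}.
$$
Also, $H\le\sum_j\log(1+n_j)\le J\log(1+N/J)$.

For part 3, each entry of the table is $\epsilon$ times an integer $T$ with $\mathbb E|T|\le\mu:=1+1/\epsilon$. Compare the law of $T$ with the law proportional to $e^{-|t|/\mu}$, whose normalizing sum is at most $1+2\mu$. Gibbs' inequality bounds the entropy of $T$ by $1+\log(1+2\mu)$. Summing over the entries completes the proof. ∎

### A.2 Proof of Theorem 1

For positive definite $\Lambda$, recall that
$$
x^{\mathsf T}\Lambda^{|S}x=\min_{a:\ \operatorname{supp}(a)\subseteq S}(x-a)^{\mathsf T}\Lambda(x-a). \tag{6}
$$
Hence $\Lambda^{|S}$ decreases in the semidefinite order as $S$ grows. It vanishes on the rows and columns in $S$. On $U=S^c$, it equals $\{(\Lambda^{-1})_{UU}\}^{-1}$.

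**Lemma 2 (Diagonal bound for a random Schur complement).** Let $\Lambda$ be positive definite, $s\ge1$ and $f\in(0,1)$. Let $S$ be a uniformly random set of size $fN$. On an extension of the probability space, there are random $\lambda_i\ge0$ such that
$$
\Lambda^{|S}\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_N),
\qquad(\mathbb E\lambda_i^s)^{1/s}\le5s\Lambda_{ii}/f .
$$
If instead each unit enters $S$ independently with probability $f$, the constant $5$ can be replaced by $1$.

*Proof. Step 1: a recursion for independent sampling.* Put $\theta=1-(1-f)^{1/s}$ and $\gamma=\theta/(1-\theta)$. Then $\theta\ge f/s$ and $(1-f)(1+\gamma)^s=1$.

Start from $G_0=\Lambda$. For $t=1,\dots,N$, let $g_t$ be column $t$ of $G_{t-1}$ and let $\ell_t=(G_{t-1})_{tt}$. Set
$$
G_t=\begin{cases}G_{t-1}-g_tg_t^{\mathsf T}/\ell_t,&t\in S,\\ G_{t-1}+\gamma\,g_tg_t^{\mathsf T}/\ell_t,&t\notin S.\end{cases}
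$$
Let $U_t$ be the complement of $S\cap\{1,\dots,t\}$. We claim that $G_t$ vanishes outside $U_t\times U_t$ and is positive definite on it, with inverse
$$
\Big(\Lambda^{-1}-\sum_{i\le t,\ i\notin S}\frac\theta{\ell_i}\,\mathbf e_i\mathbf e_i^{\mathsf T}\Big)_{U_tU_t}.
$$
The claim holds at $t=0$. If it holds at $t-1$, then $\ell_t>0$. For $t\in S$, the update takes a Schur complement, which deletes row and column $t$ of the inverse. For $t\notin S$, the Sherman–Morrison formula shows that the inverse decreases by $\gamma\{(1+\gamma)\ell_t\}^{-1}\mathbf e_t\mathbf e_t^{\mathsf T}=(\theta/\ell_t)\mathbf e_t\mathbf e_t^{\mathsf T}$. This proves the claim.

At $t=N$, with $U=S^c$, positive definiteness gives $(\Lambda^{-1})_{UU}\succeq\operatorname{diag}(\theta/\ell_i)_{i\in U}$. Inverting gives $\Lambda^{|S}\preceq\operatorname{diag}(\ell_i/\theta)$.

*Step 2: moments.* For $i>t$, let
$$
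x=\frac{(G_{t-1})_{it}^2}{(G_{t-1})_{ii}\,\ell_t}\in[0,1].
$$
Given the first $t-1$ inclusion indicators, the mean of $(G_t)_{ii}^s$ is $(G_{t-1})_{ii}^s$ multiplied by
$$
f(1-x)^s+(1-f)(1+\gamma x)^s .
$$
This multiplier is convex in $x$ and equals $1$ at both $x=0$ and $x=1$. It is therefore at most $1$. Iterating gives $\mathbb E\ell_i^s\le\Lambda_{ii}^s$. The choice $\lambda_i=\ell_i/\theta$ proves the independent case.

*Step 3: fixed sample size.* Give the units independent uniform labels in $[0,1]$. Let $S$ contain the units with the $fN$ smallest labels, and let $S'$ contain those with labels at most $f/2$. Then $S'\subseteq S$ outside the event $E=\{|S'|>fN\}$. Chernoff's bound gives $\mathbb P(E)\le e^{-fN/6}$.

Let $\lambda_i'$ be the variables obtained for $S'$. Outside $E$, we have $\Lambda^{|S}\preceq\Lambda^{|S'}\preceq\operatorname{diag}(\lambda_i')$. On $E$, we use $\Lambda^{|S}\preceq\Lambda\preceq N\operatorname{diag}(\Lambda_{ii})$. Thus $\lambda_i=\lambda_i'+N\Lambda_{ii}\mathbf 1_E$ gives the matrix inequality, and
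$$
(\mathbb E\lambda_i^s)^{1/s}\le\Big(\frac{2s}f+Ne^{-fN/(6s)}\Big)\Lambda_{ii}\le\Big(2+\frac6e\Big)\frac sf\,\Lambda_{ii}\le\frac{5s}{f}\Lambda_{ii}.\qquad∎
$$

**Lemma 3 (Imputation with assignment-dependent weights).** Let $S$ be a uniformly random set of size $fN$. Let $w\in[-1,1]^N$ be any function of $S$, and put $\mu=\mathbb E\|w\|^2/N$. For fixed $y\in\mathbb R^N$, let $\widehat y$ be obtained from $y_S$ by (2) with these weights. Then
$$
\mathbb E\{w^{\mathsf T}(\widehat y-y)\}^2\le\frac{10s}f\,N\mu^{1-1/s}\Big(\frac1N\sum_i|y_i|^{2s}\Big)^{1/s}.
$$

*Proof.* Let $\Psi(\Gamma)=\mathbb E[w^{\mathsf T}(\Gamma+I)^{|S}w]$. For $\Gamma\in\mathcal K_s$, apply Lemma 2 to $\Gamma+I$. If $s>1$, Hölder's inequality and $|w_i|\le1$ give
$$
\Psi(\Gamma)\le\mathbb E\sum_iw_i^2\lambda_i
\le(N\mu)^{1-1/s}\,\frac{5s}f\Big\{\sum_i(\Gamma_{ii}+1)^s\Big\}^{1/s}
\le\frac{10s}fN\mu^{1-1/s}. \tag{7}
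$$
For $s=1$, the same bound follows from $w_i^2\le1$. No independence between $w$ and $\lambda$ is used.

The function $\Psi$ is smooth on the compact convex set $\mathcal K_s$. Let $\Gamma_*$ be the maximizer used in (2). Let $a$ attain the minimum in (6) for $\Lambda=\Gamma_*+I$ and $x=w$, and put $b=w-a$. Since $a_S=\Lambda_{SS}^{-1}\Lambda_{S\cdot}w$, we have $b^{\mathsf T}y=w^{\mathsf T}(y-\widehat y)$.

Differentiating (6) shows that the derivative of $\Psi$ at $\Gamma_*$ toward $\Gamma\in\mathcal K_s$ is $\mathbb E[b^{\mathsf T}(\Gamma-\Gamma_*)b]$. This is nonpositive by optimality. By scaling, we may assume that $N^{-1}\sum_i|y_i|^{2s}=1$. Then $yy^{\mathsf T}\in\mathcal K_s$, so
$$
\mathbb E(b^{\mathsf T}y)^2\le\mathbb E[b^{\mathsf T}\Gamma_*b]\le\Psi(\Gamma_*).
$$
Now apply (7). ∎

*Proof of Theorem 1.* Apply Lemma 3 with $f=p$ and with $f=q$. Minkowski's inequality gives
$$
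N\,\mathbb E(\widehat B_s-B)^2\le10s\,\mu^{1-1/s}\nu_s^2\,(p^{-3/2}+q^{-3/2})^2\le\frac{10s\,\mu^{1-1/s}\nu_s^2}{(pq)^3}. \tag{8}
$$
Since $\mu=pq\kappa\le\kappa$, this proves (3). For $s=\log(e/\kappa)$ we have $\kappa^{-1/s}\le e$, which proves (4). Finally,
$$
\big|(\widehat\tau_s-\tau)^2-(\widehat\tau_{\rm or}-\tau)^2\big|\le(\widehat B_s-B)^2+2|\widehat B_s-B|\,|\widehat\tau_{\rm or}-\tau|.
$$
Conditional Jensen, Cauchy–Schwarz and $\operatorname{MSE}(\widehat\tau_{\rm or})\le S_M^2/(Npq)$ give (5). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

In each case we bound the supremum from below by an average over a prior that is independent of $Z$. The average MSE of any estimator is at least the expected posterior variance of its target.

*Part 1, first bound.* Let all $2N$ potential outcomes be independent uniform signs. By (1), the posterior variance of $B$ is
$$
\sum_iw_i^2\Big(\frac{1-Z_i}{N_1^2}+\frac{Z_i}{N_0^2}\Big)\ge\frac{\|w\|^2}{N^2}.
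$$
The right side has mean $pq\kappa/N$.

*Part 1, second bound.* Let $Y(0)=0$. Draw $\vartheta$ uniformly from $[0,1]$, and given $\vartheta$ let the $Y_i(1)$ be independent Bernoulli$(\vartheta)$. Then $\mathbb E\{\vartheta(1-\vartheta)\}=1/6$, and the expected posterior variance of $\vartheta$ is $1/\{6(N_1+2)\}$. The expected posterior variance of $\tau$ is therefore
$$
\frac1{N^2}\Big\{\frac{N_0}6+\frac{N_0^2}{6(N_1+2)}\Big\}=\frac q{6N_1}\Big(1-\frac{2q}{N_1+2}\Big).
$$
The oracle's error is $(\xi-w)^{\mathsf T}Y(1)/N_1$. The entries of $\xi-w$ sum to zero, and $\mathbb E\|\xi-w\|^2=Npq(1-\kappa)$. Its average MSE is thus $q(1-\kappa)/(6N_1)$. Subtracting and multiplying by $N$ gives the bound.

*Part 2.* Divide the units into blocks of size $b$. Let $\mathcal I$ reveal which blocks lie wholly in control, and let $x\le q$ be the fraction of units in those blocks. There $w_i=-p$. By symmetry, all other units have $w_i=px/(1-x)$. Hence
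$$
\|w\|^2/N=p^2x/(1-x)\in[p^2x,\ px].
$$
Put $\beta=\mathbb Ex=\prod_{j=0}^{b-1}(N_0-j)/(N-j)$, which lies in $[(q/2)^b,q^b]$. Then $p\beta/q\le\kappa\le\beta/q$. It follows that $\kappa\le q^{b-1}$ and $\log(e/\kappa)\le b\log\{2e/(pq)\}$.

Let $Y(0)=0$, and let $Y(1)$ be constant within blocks, with independent uniform signs. Each of the $Nx/b$ blocks wholly in control contributes $(pb/N_1)^2$ to the posterior variance of $B$. So $N$ times the average MSE is at least $b\beta\ge qb\kappa$, which gives the claim.

*Part 3.* Let $\mathcal I$ reveal $Z_1,\dots,Z_m$. This is $\mathcal F_X$ for $m$ singleton profiles and one further profile, so $\kappa=m/(N-1)$. For $i\le m$, let $Y_i(1)$ be an independent uniform sign times $(N/m)^{1/(2s)}$. Set all other potential outcomes to zero, so that $\nu_s=1$. Each control unit among the first $m$ contributes $(N/m)^{1/s}/N^2$ to the posterior variance of $B$. So $N$ times the average MSE is at least $q(m/N)^{1-1/s}\ge q\kappa^{1-1/s}/2$. ∎

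*Proof of Corollary 1.* Statement 1 implies 2 by (4). The proof of (5) applies to any estimator of $B$, so 2 implies 3. Averaging shows that 3 implies 4. The second bound in part 1 of Theorem 2 shows that 4 implies 1. The claim about $\mathcal F_X$ follows from Proposition 1. ∎

### A.4 Proof of Proposition 2

On a cell $A$ of probability $e^{-k}$, use (2) with weights $w\mathbf 1_A$ and $s=k+\log(eN)$. By Lemma 1, these weights have
$$
\mu\le\bar\mu:=C(1+k)e^{-k}/N,
$$
where we may take $C\ge1$. Hence $\mu^{1-1/s}\le\bar\mu\,(Ne^k)^{1/s}\le e\bar\mu$. The argument for (8) gives
$$
N\,\mathbb E[(\widehat B-B)^2\mathbf 1_A]\le10e\,s\,\bar\mu/(pq)^3.
$$
Dividing by $N\mathbb P(A)$ proves the upper bound.

The cell in the converse has probability in $[(q/2)^m,q^m]$. Consider the two populations in which $Y_1(1),\dots,Y_m(1)$ all equal $1$ or all equal $-1$, and every other potential outcome is zero. On the cell, all observed outcomes are zero under both populations, while $\tau=\pm m/N$. Any estimator therefore has conditional MSE at least $m^2/N^2$ under one of them. The error of the difference in means is constant on the cell, so the oracle's error is zero. ∎

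## B Proofs for Section 5

### B.1 Construction of the Matrix $L$

Put $\eta=(1+H)/N$ and $\delta=\eta^{1/16}$. Assume that $\eta<1$, and otherwise set $L=0$.

Let $D$ be the positive part of the symmetric matrix $pqI-\operatorname{Cov}(Z\mid\mathcal I)$. Then
$$
0\preceq D\preceq pqI,\qquad\operatorname{Cov}(Z\mid\mathcal I)\succeq pqI-D. \tag{9}
$$

**Lemma 4 (The informative directions span a small subspace).** There is a subspace $W$ of dimension at most $CN\sqrt\eta/\delta^2$ such that every unit vector $v\perp W$ satisfies:

(a) $\operatorname{Var}(\mathbb E[\varphi(v^{\mathsf T}\xi)\mid\mathcal I])\le\delta^2$ for every convex 1-Lipschitz $\varphi$;

(b) $\mathbb E[v^{\mathsf T}Dv]\le\delta^2$.

*Proof.* Take a maximal orthonormal family of vectors that violate (a), and let $m$ be its size. Averaging Lemma 1(b) over cells gives $m\delta^2\le CN\eta$. By maximality, (a) holds for every unit vector orthogonal to the family.

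Next fix a cell $A$, and let $Q$ be the projection onto the range of $D$ on that cell. Then
$$
\operatorname{tr}D=pq\operatorname{tr}Q-\mathbb E[\|Q\xi\|^2\mid A]+\|Qw\|^2 .
$$
Hold this $Q$ fixed. Since
$$
\operatorname{Cov}(Z)=\frac{Npq}{N-1}\Big(I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}N\Big),
$$
we have $\mathbb E\|Q\xi\|^2\ge pq(\operatorname{tr}Q-1)$. The function $z\mapsto\|Q(z-p\mathbf 1)\|^2$ is convex and $2\sqrt N$-Lipschitz on $[0,1]^N$. Lemma 1 therefore gives
$$
\operatorname{tr}D\le pq+C\sqrt{N(1+k)}+C(1+k).
$$
Averaging yields $\operatorname{tr}\mathbb ED\le CN\sqrt\eta$. So at most $CN\sqrt\eta/\delta^2$ eigenvalues of $\mathbb ED$ exceed $\delta^2$. Let $W$ be spanned by their eigenvectors together with the maximal family. ∎

Let $P$ be the orthogonal projection onto the span of all vectors obtained by restricting a vector in $W$ to one fold and padding with zeros. Then $P$ is block diagonal across folds, its range contains $W$, and $\operatorname{rank}P\le V\dim W$.

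Projecting out this range could concentrate the residual on a few units and spoil normality. The following regularization prevents that. Put $\Omega=I+\delta^{-2}P$, and begin with $U=\{1,\dots,N\}$. As long as some $i\in U$ has $\{(\Omega_{UU})^{-1}\}_{ii}<1-\delta^2$, delete one such $i$ from $U$. At termination, let $R$ be $(\Omega_{UU})^{-1}$ padded with zeros, and define
$$
L=I-R .
$$

**Lemma 5 (Properties of $L$).** The matrix $L$ is block diagonal across folds, $0\preceq L\preceq I$, and $\operatorname{tr}L\le CVN\eta^{1/8}$. For every $x\in\mathbb R^N$,
$$
\|PRx\|\le\delta\|x\|,\qquad
\|Rx\|^2\le\|x-Px\|^2+\delta^2\|x\|^2,\qquad
|(Rx)_i|\le|x_i|+\delta\|x\|. \tag{10}
$$

*Proof.* The block structure is inherited from $P$. The quantity $x^{\mathsf T}Rx$ is the maximum of $2x^{\mathsf T}y-y^{\mathsf T}\Omega y$ over $y$ supported on $U$. Hence
$$
0\preceq R\preceq\Omega^{-1}\preceq I-P+\delta^2P\preceq I .
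$$
In particular $R^2\preceq R$, and the second inequality in (10) follows.

The identity $R\Omega R=R$ gives $\delta^{-2}\|PRx\|^2\le x^{\mathsf T}Rx\le\|x\|^2$, which is the first inequality. For $i\in U$, the stopping rule gives
$$
\sum_{j\ne i}R_{ij}^2\le R_{ii}-R_{ii}^2\le\delta^2 .
$$
The other rows of $R$ are zero, so the third inequality follows.

By Cramer's rule, each deletion multiplies $\det\Omega_{UU}$ by less than $1-\delta^2$. The determinant starts at $(1+\delta^{-2})^{\operatorname{rank}P}$ and never falls below $1$. Thus
$$
|U^c|\le\delta^{-2}\log(1+\delta^{-2})\operatorname{rank}P\le\delta^{-4}\operatorname{rank}P .
$$
Since $\Omega_{UU}-I$ has rank at most $\operatorname{rank}P$,
$$
\operatorname{tr}L\le\operatorname{rank}L\le|U^c|+\operatorname{rank}P\le CVN\sqrt\eta\,\delta^{-6}=CVN\eta^{1/8}.\qquad∎
$$

### B.2 Proof of Theorem 3

We first record standard moment bounds.

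**Lemma 6 (Linear and quadratic forms).** Let $\zeta$ be the centered assignment vector of a completely randomized experiment on $n\ge4$ units. For a fixed vector $x$ and a fixed matrix $A$ with zero diagonal,
$$
\mathbb E(\zeta^{\mathsf T}x)^2\le\|x\|^2,\qquad
\mathbb E\|A\zeta\|^2\le\|A\|_F^2,\qquad
\mathbb E(\zeta^{\mathsf T}A\zeta)^2\le C\|A\|_F^2 .
$$

*Proof.* The first two bounds follow from $\operatorname{Cov}(\zeta)\preceq I$. Exchangeability, $|\zeta_i|\le1$ and $\sum_i\zeta_i=0$ give
$$
|\mathbb E\zeta_1^2\zeta_2\zeta_3|\le\frac2{n-2},\qquad
|\mathbb E\zeta_1\zeta_2\zeta_3\zeta_4|\le\frac6{(n-2)(n-3)} .
$$
Expand $(\zeta^{\mathsf T}A\zeta)^2$. The sums of $|A_{ij}A_{lm}|$ over terms with two, three and four distinct indices are at most $2\|A\|_F^2$, $4n\|A\|_F^2$ and $n^2\|A\|_F^2$, respectively. Combining these bounds proves the third inequality. ∎

Under the hypotheses of Theorem 3, we have $\delta\to0$ and $\operatorname{tr}L=o(N)$. Also $\|r\|^2=O(N)$ and $\max_i|r_i|=O(N^{1/4})$. By (10),
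$$
\|PRr\|=o(\sqrt N),\qquad\max_i|(Rr)_i|=o(\sqrt N). \tag{11}
$$

*Step 1: linearization.* Put $d=\widehat g-g^*$ and $h=L^\circ\psi-Lr$. Then
$$
\widetilde\tau-\tau=\Delta(Rr)-\Delta(d)-\Delta(h).
$$
We show that $\|h\|$, $\xi^{\mathsf T}h$ and $\xi^{\mathsf T}d$ are all $o_P(\sqrt N)$.

Let $c=(q/p)u(1)-(p/q)u(0)$, so that $\omega_iu_i(Z_i)=r_i+c_i\xi_i$. The mean of $u(z)-d$ in arm $z$ is $o_P(1)$. Hence there are scalars $b',b''=o_P(1)$ such that
$$
\psi=r+\operatorname{diag}(c)\xi-b'\mathbf 1-b''\xi-\operatorname{diag}(\omega)d .
$$
Consequently,
$$
h=-(L-L^\circ)r+L^\circ\operatorname{diag}(c)\xi-b'L^\circ\mathbf 1-b''L^\circ\xi-L^\circ\operatorname{diag}(\omega)d. \tag{12}
$$

Both $L$ and its diagonal lie between $0$ and $I$, so $L^\circ$ has operator norm at most $1$. Moreover, $\sum_iL_{ij}^2\le L_{jj}\le1$. For any $x$ with $\sum_jx_j^4=O(N)$, it follows that
$$
\sum_{i,j}L_{ij}^2x_j^2\le\sum_jL_{jj}x_j^2\le(\operatorname{tr}L)^{1/2}\Big(\sum_jx_j^4\Big)^{1/2}=o(N).
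$$
Taking $x=r$, $c$ and $\mathbf 1$ shows that $\|(L-L^\circ)r\|^2$, $\|L^\circ\operatorname{diag}(c)\|_F^2$ and $\|L^\circ\|_F^2$ are $o(N)$. Also $\|L^\circ\mathbf 1\|\le\sqrt N$. By Lemma 6, each of the first four terms in (12) has norm $o_P(\sqrt N)$ and inner product $o_P(\sqrt N)$ with $\xi$.

The last term in (12) has norm $O(\|d\|)=o_P(\sqrt N)$. Its inner product with $\xi$ splits over folds, because $L$ is block diagonal. Fix a fold, and use the subscript $v$ for restriction to it. Condition on the seed and on the assignments outside the fold. Then $d_v$ is fixed, and the fold is completely randomized with a fixed treated fraction $p_v$. Unconditionally, $p_v-p=O_P(N^{-1/2})$.

Put $\zeta=Z_v-p_v\mathbf 1$. Within the fold, $\omega_i=a_0+a_1\zeta_i$, where $a_0$ and $a_1$ are bounded and are fixed under the conditioning. Thus
$$
\xi_v^{\mathsf T}L_v^\circ\operatorname{diag}(\omega_v)d_v
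=a_0\,\zeta^{\mathsf T}L_v^\circ d_v+a_1\,\zeta^{\mathsf T}L_v^\circ\operatorname{diag}(d_v)\zeta
+(p_v-p)\mathbf 1^{\mathsf T}L_v^\circ\operatorname{diag}(\omega_v)d_v .
$$
We have $\|L_v^\circ\operatorname{diag}(d_v)\|_F\le\|d_v\|$. By Lemma 6, the first two terms therefore have conditional second moments $O(\|d_v\|^2)=o_P(N)$. Conditional Chebyshev and bounded convergence show that they are $o_P(\sqrt N)$. The third term is $O(|p_v-p|\sqrt N\|d_v\|)=o_P(\sqrt N)$.

The same argument applies to $\xi_v^{\mathsf T}d_v=\zeta^{\mathsf T}d_v+(p_v-p)\mathbf 1^{\mathsf T}d_v$, as in Fu and Green's proof. Summing over the folds gives
$$
\sqrt N(\widetilde\tau-\tau)=\sqrt N\,\Delta(Rr)+o_P(1). \tag{13}
$$

*Step 2: conditional normality.* Put $T_N=\sqrt N\,\Delta\{(I-P)Rr\}$. By (11) and (13),
$$
\sqrt N(\widetilde\tau-\tau)=T_N+o_P(1).
$$
Either $T_N=0$, or $T_N$ is a bounded nonrandom multiple of $v^{\mathsf T}\xi$ for a nonrandom unit vector $v\perp W$.

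A continuous piecewise linear function with finitely many pieces is a difference of two convex Lipschitz functions. For such $\varphi$, Lemma 4(a) gives
$$
\mathbb E\big|\mathbb E[\varphi(T_N)\mid\mathcal I]-\mathbb E\varphi(T_N)\big|\to0 .
$$
Since $\mathbb ET_N^2=O(1)$, uniform approximation on compact intervals extends this to every bounded Lipschitz $\varphi$. For these functions, an $o_P(1)$ change in the argument changes the conditional expectation by $o(1)$ in $L^1$.

It remains to identify the unconditional limit of $\sqrt N\Delta(Rr)$. We use Hájek's central limit theorem (Li and Ding, 2017, Theorem 1). It states that $\Delta(x)$, divided by its standard deviation, is asymptotically standard normal if
$$
\frac{\max_i(x_i-\bar x)^2}{\min(N_1,N_0)\,S_x^2}\to0 .
$$
By (11), this applies to $x=Rr$ along any subsequence on which $\widetilde\sigma_N$ has a positive limit. If $\widetilde\sigma_N\to0$ along a subsequence, Chebyshev's inequality gives $\sqrt N\Delta(Rr)=o_P(1)$ there. Since $\widetilde\sigma_N$ is bounded, part 1 follows.

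*Step 3: comparison with the oracle.* The vector $r$ is centered and $\|Rr\|\le\|r\|$. Hence $\widetilde\sigma_N^2\le\sigma_N^2$.

Put $r_\perp=r-Pr$. Lemma 4(b) gives $r_\perp^{\mathsf T}Dr_\perp=o_P(N)$. By (9),
$$
r^{\mathsf T}Dr\le\Big(\sqrt{pq}\,\|Pr\|+\sqrt{r_\perp^{\mathsf T}Dr_\perp}\Big)^2=pq\|Pr\|^2+o_P(N).
$$
Using (9) again and then (10),
$$
N\operatorname{Var}\{\Delta(r)\mid\mathcal I\}
=\frac{r^{\mathsf T}\operatorname{Cov}(Z\mid\mathcal I)\,r}{Np^2q^2}
\ge\frac{\|r_\perp\|^2}{Npq}-o_P(1)
\ge\widetilde\sigma_N^2-o_P(1).
$$
This proves part 2.

*Step 4: standard errors and coverage.* Put $\widetilde u(z)=u(z)-Lr=u(z)-r+Rr$. In arm $z$, the residual $Y-\widetilde g$ equals $\widetilde u(z)-d-h$ up to a constant.

We have $\|\widetilde u(z)\|^2=O(N)$, and (11) gives $\max_i|\widetilde u_i(z)|=o(\sqrt N)$. Hence $\sum_i\widetilde u_i(z)^4=o(N^2)$. By Lemma 6, the arm means of $\widetilde u_i(z)$ and $\widetilde u_i(z)^2$ differ from their population means by $o_P(1)$. Since $\|d+h\|=o_P(\sqrt N)$, subtracting $d+h$ changes each arm's sample standard deviation by $o_P(1)$. Therefore
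$$
N\widetilde{\rm se}^2=\frac{S^2_{\widetilde u(1)}}p+\frac{S^2_{\widetilde u(0)}}q+o_P(1)=\widetilde\sigma_N^2+S_\tau^2+o_P(1).
$$
The last equality follows by expanding variances, using $q\widetilde u(1)+p\widetilde u(0)=Rr$ and $\widetilde u_i(1)-\widetilde u_i(0)=\tau_i-\tau$.

For coverage, pass to any subsequence on which $\widetilde\sigma_N\to\widetilde\sigma$. Under the condition in part 3, $\sqrt N\,\widetilde{\rm se}$ converges in probability to a positive constant $\bar\sigma\ge\widetilde\sigma$. An event of vanishing probability has conditional probability $o_P(1)$, by Markov's inequality. Apply part 1 to compactly supported Lipschitz functions that increase to the indicator of $\{|x|<z_{1-\alpha/2}\bar\sigma\}$. The conditional coverage is then at least
$$
\int\mathbf 1\{|\widetilde\sigma x|<z_{1-\alpha/2}\bar\sigma\}\,d\Phi(x)-o_P(1)\ge1-\alpha-o_P(1).
$$
The same argument applies to $\widehat{\rm se}$, because $N\widehat{\rm se}^2$ converges in probability to $\lim(\sigma_N^2+S_\tau^2)$, which is positive and at least $\widetilde\sigma^2$. ∎

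### B.3 Proof of Proposition 3

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, independent of the assignment, and put $m=\lfloor cN\rfloor$. Set $Y_i(1)=\varepsilon_i$ for $i\le m$, and set all other potential outcomes to zero. By the strong law of large numbers, almost every sign sequence satisfies Assumption 1 with $\widehat g=g^*=0$.

Suppose that an estimator $\widehat t$ has the stated property. Put $T_N=\sqrt N(\widehat t-\tau)$ and $A_N=\mathbb E[\tanh T_N\mid\mathcal I,\varepsilon]$. For almost every sign sequence, $T_N$ is tight and $A_N\to0$ in probability, because $\tanh$ is odd. By dominated convergence, $T_N$ is tight and $\mathbb E|A_N|\to0$ under the joint law as well.

Now reverse the signs of the control units among the first $m$. For each value of $(Z_1,\dots,Z_m)$, this preserves the law of $\varepsilon$ and leaves the observed data unchanged. It replaces $T_N$ by $T_N+2G_N$, where
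$$
G_N=N^{-1/2}\sum_{i\le m}(1-Z_i)\varepsilon_i .
$$
Hence $A_N'=\mathbb E[\tanh(T_N+2G_N)\mid\mathcal I,\varepsilon]$ has the same law as $A_N$. The variable $G_N$ is determined by $(\mathcal I,\varepsilon)$, and $\tanh$ is increasing. Therefore
$$
\mathbb E\big|\tanh(T_N+2G_N)-\tanh T_N\big|=\mathbb E|A_N'-A_N|\to0 .
$$
This is impossible, because $T_N$ is tight, $\tanh$ is strictly increasing, and $G_N$ converges in distribution to a normal law with variance $c\lim q>0$. ∎
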